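\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\dgm}{\mathrm{dgm}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title{A Size Dichotomy for Networks of GENEOs\\ That Compute Persistence Diagrams of Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
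Group Equivariant Non-Expansive Operators (GENEOs) have been proposed as a common language for Geometric and Topological Deep Learning. Linear GENEOs between different perception pairs can be generated from permutant measures and stacked into networks, and the computation of persistence diagrams is itself a GENEO. We determine when this topological operator can be assembled efficiently from the linear ones. We consider sublevel set persistence over $\F_2$ of $d$-dimensional images of side $n$, with each diagram represented by the distance function from its support. Besides linear layers, networks may use order statistics and arbitrary non-expansive functions of boundedly many variables. In degrees $0$ and $d-1$, and hence for all planar images, networks of GENEOs of polynomial size evaluate the distance function exactly. In every degree from $1$ to $d-2$, approximating a single value of it within a constant error requires size $\exp(\Omega(\sqrt n/\log^5 n))$, whatever the depth and the hidden perception pairs. If the linear layers may be expansive, with norms of product at most $C$, the exponent drops by at most a factor $C^2$, while $C=O(n^d)$ allows polynomial size. The lower bound is proved by encoding linear systems in linked curves and by a transport inequality for couplings of bounded displacement.
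\end{abstract}

\medskip
\noindent\textbf{Keywords:} Group equivariant non-expansive operator, persistence diagram, permutant measure, Lipschitz network, circuit lower bound

\medskip
\noindent\textbf{MSC 2020:} 55N31, 62R40, 68Q06, 68Q17, 68T07

\section{Introduction}

Group Equivariant Non-Expansive Operators (GENEOs) are intended as components of small, stable and interpretable networks \cite{Be19}. Extending \cite{Bo23}, Conti, Frosini and Quercioli \cite{CFQ} described all linear GENEOs between two finite perception pairs, when the action on the target domain is transitive. They are the operators $\p\mapsto\sum_h\p h\,\mu(h)$, where $\mu$ is a generalized permutant measure of total variation at most $1$. Because the two perception pairs may differ, these operators can be stacked and interleaved with activations and pooling.

The same paper points out that the computation of persistence diagrams is a GENEO, once a diagram is identified with the distance function from its support \cite[Remark~2.3]{CFQ}. This fact motivates its application and supports its view of GENEOs as a bridge between geometric and topological learning. It also suggests a test of how far the linear theory reaches: can the persistence operator be assembled from linear GENEOs and standard nonlinearities?

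If size is ignored, it can be approximated arbitrarily well on bounded sets, since sorting and linear layers of norm one are universal for non-expansive functions \cite{ALG19}. Persistence diagrams can also be computed in polynomial time, so one might expect small networks to suffice. We show that the answer depends on the homological degree. It is positive for planar images. It is negative for the loops of three-dimensional images, and it remains negative if the bound on the total variation is relaxed by a small power of the image size.

\subsection*{Relation to Other Lower Bounds}

Zhang, Jiang, He and Wang \cite{Zh22} proved that networks which are non-expansive for the uniform norm and have only pointwise activations cannot approximate order statistics. They also gave depth lower bounds for MaxMin networks, which are logarithmic for order statistics and linear for Boolean functions found by counting. Further depth bounds for MaxMin and related architectures appear in \cite{Depth}, and metric entropy bounds for the whole class of Lipschitz functions in \cite{GKL}. Our networks contain all order statistics and have unrestricted depth, and our target is one specific operator. The learning of persistence features has been studied experimentally \cite{MOW20}, but we know of no earlier superpolynomial lower bound for networks that compute them.

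Our proof borrows several ideas. Matrices were encoded in homology by Edelsbrunner and Parsa \cite{EP14}. Inconsistency of linear systems over $\F_2$ is exponentially hard for monotone circuits \cite{GKRS19}, and our systems are Tseitin systems with indexed variables, as in that line of work. The gate-by-gate removal of inputs follows the bottleneck counting of Haken and Cook \cite{HC99}. Those results concern monotone gates, whereas ours need not be monotone and may be followed by a large amplification. To handle this we prove a variant of Talagrand's transport inequality \cite{Ta96} that preserves a bound on the displacement. Its proof adapts the exchange of steps in Pl\"unnecke's commutative graphs \cite{Pl70}, and is related to discrete displacement convexity of entropy \cite{GRST,Sa20}.

\subsection*{Main Contributions}

All results concern cubical sublevel set persistence over $\F_2$ of images with $N=n^d$ voxels, for fixed $d\ge2$, and the value of the distance function at a given point. The \emph{gain} of a network is the product of the norms of its linear layers. Its nonlinear units are order statistics or non-expansive functions of at most $r$ variables.
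\begin{itemize}
\item \textbf{Small Networks in the Extreme Degrees:} In degrees $0$ and $d-1$, networks of polynomial size and gain $1$ are exact (Theorem~\ref{thm:easy}).
\item \textbf{Lower Bound in the Intermediate Degrees:} In degrees $1,\dots,d-2$ and for large $n$, a network of gain at most $C\ge1$ with error at most $1/3$ at the point $(0,3)$, on all images with values in $[0,4]$, has size at least $\exp\bigl(\sqrt n/(7r^2C^2\log^5n)\bigr)$ (Theorem~\ref{thm:main}).
\item \textbf{The Role of Non-Expansiveness:} In every degree, networks of polynomial size and gain $8N+2$ are exact (Theorem~\ref{thm:gain}). The obstruction is therefore the bound on the norms.
\end{itemize}

\subsection*{Outline of the Paper}

Section~\ref{sec:prel} fixes the setting, and Section~\ref{sec:build} builds the networks for the extreme degrees. Section~\ref{sec:circ} proves a lower bound for linear systems, which Section~\ref{sec:main} turns into our main theorem. Section~\ref{sec:gain} treats large gain, and Section~\ref{sec:concl} lists what remains open.

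\section{Preliminaries}\label{sec:prel}

\subsection{Networks and circuits}

For a finite set $X$, the space $\R^X$ carries the uniform norm, and \emph{non-expansive} means $1$-Lipschitz for this norm. Let $G$ act on finite sets $X$ and $Y$. A GENEO is a non-expansive equivariant map $\R^X\to\R^Y$. A generalized permutant measure is a $G$-invariant signed measure $\mu$ on $X^Y$. It defines the linear equivariant map $F_\mu(\p)=\sum_h\p h\,\mu(h)$, whose operator norm is at most $\sum_h|\mu(h)|$.

\begin{definition}
A \textbf{network} of fan-in $r\ge2$ on $X$ is a chain of maps $\R^{X_0}\to\dots\to\R^{X_D}$, with $X_0=X$ and $|X_D|=1$, in which each map is of one of two types:
\begin{enumerate}
\item a linear map;
\item a map each of whose coordinates is either a non-expansive function of at most $r$ input coordinates, or an order statistic of some set of input coordinates.
\end{enumerate}
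Its \textbf{size} is $\sum_i|X_i|$. Its \textbf{gain} is the product of the operator norms of the layers of the first type.
\end{definition}

The second type includes biases, non-expansive activations, max pooling and sorting. If the linear layers are $F_{\mu_1},F_{\mu_2},\dots$, the gain is at most the product of the total variations of the $\mu_i$. If they are linear GENEOs, it is at most $1$. Equivariance is not required, so our lower bound holds for every choice of groups and homomorphisms.

\begin{definition}
A \textbf{circuit} of fan-in $r$ is a sequence of real functions $g_1,\dots,g_s$ of the input, called \textbf{nodes}. Each node is a constant, an input coordinate, or a non-expansive function of at most $r$ earlier nodes. The circuit computes $g_s$.
\end{definition}

\begin{lemma}\label{lem:conv}
If a network of size $S$, fan-in $r$ and gain at most $C>0$ computes $g$, then a circuit of fan-in $r$ with $O(S^3)$ nodes computes $g/C$. Conversely, if a circuit with $s$ nodes computes $g/C$, then a network of size $O((s+|X|)^2)$, gain $C$ and the same fan-in computes $g$.
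\end{lemma}

\begin{proof}
We may assume that no linear layer is zero. Divide the output of each layer by the product $C'$ of the norms met so far. Linear layers then have norm $1$, and a unit $h$ of the second type becomes $h(C'\,\cdot)/C'$, which is again of that type. A matrix row with $\ell^1$ norm at most $1$ is accumulated by at most $S$ nodes $(a,b)\mapsto\lambda a+\lambda'b$ with $|\lambda|+|\lambda'|\le1$. An order statistic needs $O(S^2)$ binary maxima and minima. A last node multiplies by the gain divided by $C$. For the converse, use one layer for each node, copy all earlier values forward, and finally multiply by $C$.
\end{proof}

\subsection{The persistence operator}

Let $X=\{0,\dots,n-1\}^d$ and $N=n^d$. An \emph{image} is a function $\p\in\R^X$. Each elementary cube of the grid, of any dimension, receives the largest value of $\p$ on its vertices, and $Q_t(\p)$ is the union of the cubes of value at most $t$. Homology has coefficients in $\F_2$. Let $\dgm_k(\p)$ be the persistence diagram of $t\mapsto H_k(Q_t(\p))$, including the diagonal. Following \cite[Remark~2.3]{CFQ}, we set
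\[
\PD_k(\p)(\xi):=\operatorname{dist}_\infty\bigl(\xi,\dgm_k(\p)\bigr),\qquad \xi=(\xi_1,\xi_2)\in\R^2,\quad \xi_1<\xi_2 .
\]
Points with infinite death do not contribute, and the diagonal is at distance $\rho:=(\xi_2-\xi_1)/2$ from $\xi$. The map $\p\mapsto\PD_k(\p)(\xi)$ is invariant under the symmetries of the grid, and it is non-expansive by the stability theorem \cite{CEH07}.

\subsection{Entropy and vertex covers}

Logarithms are natural. We write $H$ for Shannon entropy and $\KL$ for relative entropy, and we use Pinsker's inequality $\KL(\nu\|\nu')\ge\frac12\|\nu-\nu'\|_1^2$. We also use the weighted K\"onig--Egerv\'ary theorem: in a finite bipartite graph with non-negative vertex weights, the least weight of a vertex cover equals the largest mass of a measure on the edges whose two marginals are bounded by the weights.

\section{Building networks in degrees $0$ and $d-1$}\label{sec:build}

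In the extreme degrees, persistence is a question about connectivity in a graph, and it can be answered with maxima and minima.

\begin{theorem}\label{thm:easy}
Fix $d\ge2$ and $k\in\{0,d-1\}$. For every $\xi$, the function $\p\mapsto\PD_k(\p)(\xi)$ is computed exactly on $\R^X$ by a circuit of fan-in $2$ with $O(N^3)$ nodes. Hence it is computed by a network of polynomial size and gain $1$.
\end{theorem}

Consider a connected graph with a function $\psi$ on its vertices and edges, such that no edge has a smaller value than one of its endpoints. Let $\omega(u,v)$ be the first level at which $u$ and $v$ lie in the same component of the sublevel graph.

\begin{lemma}\label{lem:graph}
The distance from $\xi$ to $\dgm_0(\psi)$ is $\min\{\rho,\min_{u,v}\theta(u,v)\}$, where
\[
\theta(u,v)=\max\Bigl\{\psi(u)-\xi_1,\ \psi(v)-\xi_1,\ |\omega(u,v)-\xi_2|,\ \max_{v'}\min\{\xi_1-\psi(v'),\,\xi_2-\omega(v,v')\}\Bigr\}.
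\]
\end{lemma}

\begin{proof}
Let $0\le t<\rho$, so that $\xi_1+t<\xi_2-t$. We use the elder rule, with a fixed order to break ties. Suppose that a point of the diagram is within $t$ of $\xi$. Let $v$ be the oldest vertex of the component that dies there, and let $u$ be the oldest vertex of the component that absorbs it. Then $\psi(u)\le\psi(v)\le\xi_1+t$ and $|\omega(u,v)-\xi_2|\le t$. Every $v'$ with $\omega(v,v')<\xi_2-t$ satisfies $\psi(v')\ge\psi(v)\ge\xi_1-t$. Thus $\theta(u,v)\le t$.

Conversely, let $\theta(u,v)\le t$. Then $u$ and $v$ lie in different components of $\{\psi<\xi_2-t\}$. Both components are born by time $\xi_1+t$, and that of $v$ is not born before $\xi_1-t$. The younger of the two is therefore born within $t$ of $\xi_1$, and it dies between $\xi_2-t$ and $\omega(u,v)\le\xi_2+t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
The Floyd--Warshall recursion computes all the $\omega(u,v)$ with cubically many binary maxima and minima. Lemma~\ref{lem:graph}, applied to the grid graph, therefore settles $k=0$.

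For $k=d-1$ we use the known duality for images \cite{Bl22}, whose proof we recall. The dual graph has a vertex for each $d$-cube, a vertex $\infty$ for the exterior, and an edge for each $(d-1)$-cube. Let $\psi$ be minus the value of the cube, and let $\psi(\infty)=-\max\p$. Every $(d-1)$-cycle of the grid is the boundary of a unique set $U$ of $d$-cubes. The cycle lies in $Q_s$ exactly when no dual edge with $\psi<-s$ leaves $U$, and it bounds in $Q_t$ exactly when $U\subseteq Q_t$. Hence, for $s\le t$, the rank of $H_{d-1}(Q_s)\to H_{d-1}(Q_t)$ is the number of components of $\{\psi<-s\}$ that avoid $\infty$ and meet $\{\psi<-t\}$. So $\dgm_{d-1}(\p)$ is the image of the finite part of $\dgm_0(\psi)$ under the isometry $(a,b)\mapsto(-b,-a)$, and Lemma~\ref{lem:graph} applies again.
\end{proof}

\begin{rem}
Every layer can be made a GENEO for the symmetry group $G$ of the grid, which has order $2^dd!$. It suffices to run one copy of the network on each $\p g$, $g\in G$, and to average the results. The initial copying and the final average are given by permutant measures of total variation $1$.
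\end{rem}

\section{A lower bound for circuits on linear systems}\label{sec:circ}

Fix integers $\ell,K\ge1$ and $r\ge2$, and put $L=6K$, $m=\ell+2$ and $\beta=1/(8r)$.

We use the de Bruijn graph without its loops. Its vertex set is $V=\{0,1\}^\ell$. Its edge set $E$ consists of the non-constant binary words of length $\ell+1$, each joining its prefix to its suffix. Every degree is at most $4$. Let $\partial\colon\F_2^E\to\F_2^V$ be the boundary map. For $t,t'\in V$, let $q_{tt'}\in\F_2^E$ be the sum of the non-constant words among the $\ell$ consecutive subwords of length $\ell+1$ of the concatenation $tt'$. Then $\partial q_{tt'}=\one_t+\one_{t'}$. A \emph{random path} is $q=q_{tt'}$ with $t,t'$ independent and uniform. It has at most $\ell$ edges, and it contains any given edge with probability at most $\ell2^{-\ell-1}$.

Let $\I=E\times\{1,\dots,m\}$, $\Lambda=\{-L,\dots,L\}$ and $\Omega=\Lambda^\I$. We give $\Omega$ the product probability measure
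\[
\gamma(x)\propto\exp(-\|x\|_2^2/L^2).
\]
Each point of $\Lambda$ has marginal probability between $1/(9L)$ and $3/(2L+1)$. A chain $c\in\F_2^E$ acts on $\Omega$ by $(cx)_{e,j}=(-1)^{c_e}x_{e,j}$, and this action preserves $\gamma$ and distances. A set is \emph{invariant} if it is preserved by all $c$ with $\partial c=0$. We call $x$ \emph{good} if for every $e\in E$ some $j$ has $|x_{e,j}|\ge K$. Since $3(2K-1)/(2L+1)<1/2$, the points that are not good have measure at most $|E|2^{-m}\le1/2$.

Let $\A$ be the set of the following equations in unknowns $(\zeta_i)_{i\in\I}$ over $\F_2$. An equation $\alpha$ is specified by a vertex $u$, an index $j_e$ for each edge $e\ni u$, and $\eta\in\F_2$, and it reads $\sum_{e\ni u}\zeta_{e,j_e}=\eta$. Thus $|\A|\le2^{\ell+1}m^4$. For $x\in\Omega$ and $\sigma\in\F_2^V$, we give $\alpha$ the \emph{strength}
\[
z_\alpha(x,\sigma)=
\begin{cases}
\min\{K,\ \min_{e\ni u}|x_{e,j_e}|\}&\text{if }(-1)^{\eta+\sigma_u}\prod_{e\ni u}x_{e,j_e}>0,\\
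0&\text{otherwise.}
\end{cases}
\]
The vector $z(x,\sigma)\in[0,K]^\A$ is non-expansive in $x$, and
\begin{equation}\label{eq:gauge}
z(cx,\sigma)=z(x,\sigma+\partial c)\qquad\text{for all }c\in\F_2^E .
\end{equation}

\begin{lemma}\label{lem:tseitin}
The equations with $z_\alpha(x,0)>0$ are consistent. If $x$ is good and $u\in V$, the equations with $z_\alpha(x,\one_u)=K$ are inconsistent.
\end{lemma}

\begin{proof}
Let $\bar\zeta_i=1$ if $x_i<0$, and $\bar\zeta_i=0$ otherwise. This solves the first system. For the second, choose $j_e$ with $|x_{e,j_e}|\ge K$ for every $e$. At each vertex $v$, the equation $\sum_{e\ni v}\zeta_{e,j_e}=\one_u(v)+\sum_{e\ni v}\bar\zeta_{e,j_e}$ has strength $K$. The sum of these equations is $0=1$.
\end{proof}

The goal of this section is to show that small circuits cannot separate these two situations by more than a constant, even when $K$ is large.

\begin{theorem}\label{thm:circ}
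Let $w$ be an integer with
\begin{equation}\label{eq:w}
1\le w\le\frac{\beta^2\,2^{\ell/2}}{144\,L^2m\,\ell^{3/2}} .
\end{equation}
Suppose that a circuit of fan-in $r$ with $s$ nodes computes a function $g$ on $[0,K]^\A$ such that
\[
|g(z(x,\one_u))-g(z(x,0))|>5\qquad\text{for all good $x$ and all $u\in V$.}
\]
Then $12K2^\ell s^2\ge\exp(w)$.
\end{theorem}

We regard $u$ as the position of a defect, which can be moved along a path by \eqref{eq:gauge}. After discarding exponentially few inputs, each node will be sensitive to the defect either at very few vertices or at more than half of them. A gate of small fan-in cannot cross this gap. We prepare the proof with three lemmas and a proposition. Throughout, $\eps=\exp(-w)$ and $\kappa=L^2w$.

The first lemma shows that a coupling of bounded displacement can be rearranged so that few coordinates move far.

\begin{lemma}\label{lem:transport}
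Let $\nu_0,\nu_1\le\gamma/\eps$ be probability measures on $\Omega$ that have a coupling $(x,y)$ with $\|x-y\|_\infty\le4$. Then they have such a coupling for which, in addition,
\[
\E\,\bigl|\{i:|x_i-y_i|\ge2\}\bigr|\le\kappa .
\]
\end{lemma}

\begin{proof}
Consider the laws of triples $(x,p,p')$ with $p,p'\in\{-2,\dots,2\}^\I$, $x\sim\nu_0$ and $y:=x+p+p'\sim\nu_1$. They form a non-empty polytope. On the face where $\E(\|p\|_2^2+\|p'\|_2^2)$ is minimal, let $\pi$ be the unique law of maximal entropy. Put $\bar x=x+p$.

By minimality, $|p_i-p_i'|\le1$ almost surely, since otherwise $y_i-x_i$ could be split more evenly. Hence $\bar x\in\Omega$ and $p_ip_i'\ge0$, with $p_ip_i'\ge1$ whenever $|x_i-y_i|\ge2$. It suffices to prove that $\E\langle p,p'\rangle\le\kappa$.

Exchanging $p$ and $p'$ preserves the face and the entropy, so it preserves $\pi$. Next, keep the laws of $(x,\bar x)$ and $(\bar x,y)$, and make $p$ and $p'$ conditionally independent given $\bar x$. This stays in the face and does not decrease the entropy, so $p$ and $p'$ are already conditionally independent under $\pi$. These two facts give
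\begin{align*}
H(p'\mid\bar x)&=H(p'\mid x,p)\le H(p'\mid x)=H(p\mid x),\\
H(p\mid\bar x)&=H(p\mid y,p')\le H(p\mid y)=H(p'\mid y).
\end{align*}
We also have $H(x)+H(p\mid x)=H(\bar x)+H(p\mid\bar x)$ and $H(y)+H(p'\mid y)=H(\bar x)+H(p'\mid\bar x)$. Adding these identities yields $2H(\bar x)\ge H(x)+H(y)$. Moreover, the exchange symmetry gives
\[
\E\bigl(\|x\|_2^2+\|y\|_2^2-2\|\bar x\|_2^2\bigr)
=\E\bigl(\|x\|_2^2+\|x+p+p'\|_2^2-\|x+p\|_2^2-\|x+p'\|_2^2\bigr)=2\,\E\langle p,p'\rangle .
\]
The relative entropy with respect to $\gamma$ of the law of a random point $v\in\Omega$ is $\E\|v\|_2^2/L^2-H(v)$ plus a constant. Therefore, if $\bar\nu$ is the law of $\bar x$,
\[
\frac{2}{L^2}\,\E\langle p,p'\rangle\le\KL(\nu_0\|\gamma)+\KL(\nu_1\|\gamma)-2\,\KL(\bar\nu\|\gamma)\le2w.\qedhere
\]
\end{proof}

The second lemma shows that any set of measure at least $\eps$ is almost preserved by a random path, up to unit changes in an unpredictable set of coordinates.

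\begin{lemma}\label{lem:couple}
Let $A\subseteq\Omega$ with $\gamma(A)\ge\eps$, and let $M=4\kappa/\beta$. Let $x\sim\gamma(\cdot\mid A)$, a random path $q$, and a uniform $h\in\{1,\dots,M\}$ be independent. There are pairwise disjoint sets $J_1,\dots,J_M\subseteq\I$ and a random point $x'\sim\gamma(\cdot\mid A)$, independent of $h$, with the following property. With probability at least $1-\beta/2$, the vector $x'-qx$ has entries in $\{-1,0,1\}$ and vanishes outside $J_h$.
\end{lemma}

\begin{proof}
For $b\in\{0,1\}$, partition $\Lambda$ into the pairs $\{j,j+1\}$ with $j\equiv b\pmod2$ and one singleton. Let $T_i^b$ be the conditional expectation, with respect to $\gamma$, that forgets the position of the $i$-th coordinate within its part. Norms of functions are taken in $L^1(\gamma)$. Put $\delta=\beta/(36m\ell L)$.

We construct $J_1,\dots,J_M$ in turn. At stage $h$, start from $f=\one_A/\gamma(A)$ and $J_h=\emptyset$. While some $i\notin J_1\cup\dots\cup J_h$ and some $b$ satisfy $\|f-T_i^bf\|_1>\delta$, replace $f$ by $T_i^bf$ and add $i$ to $J_h$. The quantity $\int f\log f\,d\gamma$ lies in $[0,w]$, and each step decreases it by $\KL(f\gamma\,\|\,(T_i^bf)\gamma)>\delta^2/2$. Thus $|J_h|\le2w/\delta^2$. The final function $f_h$ is the conditional expectation of $\one_A/\gamma(A)$ on a product partition of $\Omega$. Two points in one cell of this partition agree outside $J_h$ and differ by at most $1$ in each coordinate.

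Let $J=J_1\cup\dots\cup J_M$. By \eqref{eq:w}, the probability that $q$ reverses a coordinate in $J$ is at most
\[
\frac{2wM}{\delta^2}\cdot\frac{\ell}{2^{\ell+1}}=\frac{5184\,L^4w^2m^2\ell^3}{\beta^3\,2^\ell}\le\frac\beta4 .
\]
In that case we set $x'=x$.

Now let $i\notin J$, so that $\|f_h-T_i^bf_h\|_1\le\delta$ for both values of $b$. For a function $\phi$ of one coordinate, a pair $\{j,j+1\}$ with probabilities $a,a'$ contributes $\frac{2aa'}{a+a'}|\phi(j+1)-\phi(j)|$ to $\|\phi-T^b\phi\|_1$. Since $a,a'\ge1/(9L)$, we get
\[
\max\phi-\min\phi\le9L\bigl(\|\phi-T^0\phi\|_1+\|\phi-T^1\phi\|_1\bigr).
\]
Integrating over the other coordinates, we see that reversing the $i$-th coordinate changes $f_h$ by at most $18L\delta$ in norm.

If $q$ reverses no coordinate in $J$, it follows that $\|f_h-f_h\circ q\|_1\le18m\ell L\delta=\beta/2$. Such a $q$ permutes the cells. Hence, given $h$ and $q$, the cells of $x$ and of $qx$ have laws at total variation distance at most $\beta/4$. We can therefore choose $x'$ with conditional law $\gamma(\cdot\mid A)$ so that it lies in the cell of $qx$ with probability at least $1-\beta/4$. In both cases the law of $x'$ given $h$ and $q$ is $\gamma(\cdot\mid A)$, which proves the independence.
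\end{proof}

For $P,P'\subseteq\Omega$, we write $P\Subset P'$ if every $x\in P$ has a set $I(x)\subseteq\I$ of at most $\kappa$ coordinates with this property: every $y\in\Omega$ that agrees with $x$ on $I(x)$ and satisfies $\|y-x\|_\infty\le1$ belongs to $P'$.

\begin{lemma}\label{lem:move}
If $P\Subset P'$ and $q$ is a random path, then each of the sets
\[
\{x\in P:\Pr(qx\notin P')>\beta\},\qquad\{x\in\Omega\setminus P':\Pr(qx\in P)>\beta\}
\]
has measure less than $\eps$.
\end{lemma}

\begin{proof}
Suppose that one of them, $A$, has measure at least $\eps$, and apply Lemma~\ref{lem:couple}. A set of at most $\kappa$ coordinates that is independent of $h$ meets $J_h$ with probability at most $\kappa/M=\beta/4$.

If $A$ is the first set, then $x'\in P$. When the coupling succeeds and $J_h$ avoids $I(x')$, we have $qx\in P'$. Thus $\Pr(qx\notin P')\le3\beta/4$, contrary to the definition of $A$.

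If $A$ is the second set, then $x'\notin P'$. So $qx\in P$ can occur only when the coupling fails or $J_h$ meets $I(qx)$. Thus $\Pr(qx\in P)\le3\beta/4$, which is again a contradiction.
\end{proof}

We can now establish the gap. Fix a vertex $o$, and put $c_u=q_{ou}$ for $u\in V$. For $B\subseteq\Omega$, let $\Nb(B)$ be the set of points of $\Omega$ within uniform distance $4$ of $B$.

\begin{proposition}\label{prop:gap}
Let $B\subseteq\Omega$ be invariant. There are an invariant set $B'\subseteq B$ with $\gamma(B\setminus B')\le2\eps$ and a set $W\subseteq\Omega$ with $\gamma(W)\le4|V|\eps$ such that, for every $x\notin W$,
\[
\bigl|\{u:c_ux\in\Nb(B)\}\bigr|\le\frac{|V|}2\quad\Longrightarrow\quad\bigl|\{u:c_ux\in\Nb(B')\}\bigr|\le\frac{|V|}{2r}.
\]
\end{proposition}

\begin{proof}
For $j=1,2,3$, let $P_j$ be the set of $x\in\Omega$ for which some $y\in B$ has $\|x-y\|_\infty\le4$ and $|x_i-y_i|>j$ for at most $\kappa$ coordinates $i$. These sets are invariant. Taking those coordinates as $I(x)$ shows that $P_1\Subset P_2\Subset P_3\subseteq\Nb(B)$.

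Form the bipartite graph between $\Omega\setminus P_1$ and $B$ that joins points at distance at most $4$, with vertex weights $\gamma$. Suppose that its edges carry a measure of mass greater than $\eps$ with marginals bounded by $\gamma$. Normalizing it and applying Lemma~\ref{lem:transport}, we find an edge $(x,y)$ with $|x_i-y_i|\ge2$ for at most $\kappa$ coordinates. This contradicts $x\notin P_1$. So the graph has a vertex cover of weight at most $\eps$.

The group $\ker\partial$ acts on this graph. The vertices that lie in at least half of the translates of the cover form an invariant cover of weight at most $2\eps$. Call its two sides $R\subseteq\Omega\setminus P_1$ and $R'\subseteq B$, and put $B'=B\setminus R'$. Then $\Nb(B')\subseteq P_1\cup R$.

Let $R_1$ be the first set in Lemma~\ref{lem:move} for $P_1\Subset P_2$, and let $R_2$ be the second set for $P_2\Subset P_3$. Define $W=\bigcup_uc_u(R\cup R_1\cup R_2)$, which has measure at most $4|V|\eps$. Fix $x\notin W$, and let $u,t,t'$ be independent uniform vertices. The chains $q_{tt'}+c_u$ and $q_{ut'}+c_t$ have the same boundary, so
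\[
q_{tt'}c_ux\in P_2\iff q_{ut'}c_tx\in P_2 .
\]
Hence, if $c_ux\in\Nb(B')$ and $c_tx\notin\Nb(B)$, one of the following events occurs:
\[
c_ux\in P_1\text{ and }q_{tt'}c_ux\notin P_2,\qquad\text{or}\qquad c_tx\notin P_3\text{ and }q_{ut'}c_tx\in P_2 .
\]
Conditioning on $u$ and on $t$, respectively, shows that each event has probability at most $\beta$. Therefore
\[
\Pr\bigl(c_ux\in\Nb(B')\bigr)\cdot\Pr\bigl(c_tx\notin\Nb(B)\bigr)\le2\beta .
\]
If the second factor is at least $1/2$, the first is at most $4\beta=1/(2r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circ}]
For the nodes $g_1,\dots,g_s$, write $a_j(x)=g_j(z(x,0))$ and $b_j(y)=g_j(z(y,\one_o))$, and put $\tau_j=4+j/s$. By \eqref{eq:gauge}, the level sets of $b_j$ are invariant. We construct decreasing sets $A_j$ and decreasing invariant sets $B_j$, starting from $A_0=B_0=\Omega$, such that for every $x\in A_j$ the set
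\[
S_j(x)=\bigl\{u\in V:\text{some $y\in B_j$ has }\|c_ux-y\|_\infty\le4\text{ and }|b_j(y)-a_j(x)|>\tau_j\bigr\}
\]
has at most $|V|/(2r)$ elements.

If $g_j$ is a constant or an input coordinate, we remove nothing. For a constant, $S_j(x)$ is empty. Let $g_j=z_\alpha$, with $\alpha$ an equation at the vertex $v$. If $u\ne v$ and $\|c_ux-y\|_\infty\le4$, then $b_j(y)=z_\alpha(c_uy,\one_u)=z_\alpha(c_uy,0)$ is within $4$ of $a_j(x)$. Thus $|S_j(x)|\le1$, and $1\le|V|/(2r)$ by \eqref{eq:w}.

Now let $g_j$ be a function of at most $r$ earlier nodes. It is non-expansive on $[0,K]^\A$, so there is a set of $Ks$ numbers $\theta$ such that every value of $a_j$ is within $1/(2s)$ of one of them. Apply Proposition~\ref{prop:gap} to each of the invariant sets
\[
B_\theta=\{y\in B_{j-1}:|b_j(y)-\theta|>\tau_{j-1}+1/(2s)\},
\]
obtaining $B'_\theta$ and $W_\theta$. Define
\[
A_j=A_{j-1}\setminus\bigcup_\theta W_\theta,\qquad B_j=B_{j-1}\setminus\bigcup_\theta(B_\theta\setminus B'_\theta).
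\]
Let $x\in A_j$, and choose $\theta$ within $1/(2s)$ of $a_j(x)$. Suppose that $c_ux$ is within $4$ of some $y\in B_\theta$. Then $|b_j(y)-a_j(x)|>\tau_{j-1}$. By non-expansiveness, some argument $g_i$ of $g_j$ has $|b_i(y)-a_i(x)|>\tau_{j-1}\ge\tau_i$, so $u\in S_i(x)$. Hence $c_ux\in\Nb(B_\theta)$ for at most $r\cdot|V|/(2r)=|V|/2$ vertices $u$. On the other hand, any $y$ witnessing $u\in S_j(x)$ lies in $B_\theta\cap B_j\subseteq B'_\theta$. Proposition~\ref{prop:gap} now gives $|S_j(x)|\le|V|/(2r)$, which completes the construction.

In total, $\gamma(\Omega\setminus A_s)\le4|V|Ks^2\eps$ and $\gamma(\Omega\setminus B_s)\le2Ks^2\eps$. If $6|V|Ks^2\eps<1/2$, there is a good $x\in A_s$ with $c_ux\in B_s$ for all $u$. By \eqref{eq:gauge}, $b_s(c_ux)=g(z(x,\one_u))$. Since $\tau_s=5$, the hypothesis gives $S_s(x)=V$, a contradiction. Hence $12|V|Ks^2\eps\ge1$.
\end{proof}

\section{Persistence diagrams in the intermediate degrees}\label{sec:main}

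It remains to express the consistency of a linear system through one point of a persistence diagram. We represent unknowns by vertical lines and equations by horizontal curves that wind around them.

\begin{lemma}\label{lem:image}
Let $1\le k\le d-2$ and $n\ge2^{\ell+2}m^4$. There are images $\p_z\colon X\to[0,4]$, for $z\in[0,K]^\A$, in which the value of each voxel is either a constant or $1-z_\alpha/K$ for a fixed $\alpha$, such that
\[
\PD_k(\p_z)(0,3)=
\begin{cases}
0&\text{if the equations with $z_\alpha=K$ are inconsistent,}\\
1&\text{if the equations with $z_\alpha>0$ are consistent.}
\end{cases}
\]
\end{lemma}

\begin{proof}
First let $d=3$ and $k=1$. Number the unknowns $1,\dots,R$ and the equations $0,\dots,|\A|-1$. Write equation $\alpha$ as a vector $v_\alpha\in\F_2^{\{0,\dots,R\}}$, with its right-hand side in position $0$. A set of equations is inconsistent exactly when its vectors span the basis vector $\mathbf e_0$.

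For $0\le i\le R$, the \emph{pillar} $i$ consists of the voxels $(4i+2,3,h)$, $0\le h<n$. The \emph{ring} $\alpha$ lies at height $2\alpha$ and is the boundary of the polygon
\[
\bigl([0,4R+4]\times[0,2]\bigr)\ \cup\bigcup_{i\,:\,v_\alpha(i)=1}\bigl([4i+1,4i+3]\times[2,4]\bigr).
\]
All of these fit in the grid, since $R\le2^{\ell+1}m$ and $|\A|\le2^{\ell+1}m^4$. The rings avoid the pillars, and ring $\alpha$ encloses pillar $i$ exactly when $v_\alpha(i)=1$. Two adjacent voxels that both lie on rings are consecutive on the same ring. Let $\p_z$ equal $1-z_\alpha/K$ on ring $\alpha$, $3$ on pillar $0$, $4$ on the other pillars, and $1$ elsewhere.

For $t<1$, the complex $Q_t$ is the disjoint union of the rings of value at most $t$. For $1\le t<3$, it is the product of an interval with a square from which the $R+1$ open squares $(4i+1,4i+3)\times(2,4)$ have been removed. Its first homology is $\F_2^{\{0,\dots,R\}}$, and ring $\alpha$ has class $v_\alpha$. At $t=3$ this group is replaced by its quotient by $\mathbf e_0$, and at $t=4$ it vanishes.

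So all bars are born in $[0,1]$ and die at $1$, $3$ or $4$, and exactly one dies at $3$. The birth $t_0$ of that bar is the least $t\le1$ for which $\mathbf e_0$ lies in the image of $H_1(Q_t)\to H_1(Q_1)$. The other points and the diagonal are at distance at least $1$ from $(0,3)$. Hence $\PD_1(\p_z)(0,3)=t_0$, which is $0$ in the first case of the statement and $1$ in the second.

To raise the degree, take an image $\p\ge0$ and define, in one more dimension, $\p'(x,1)=\p(x)$ and $\p'(x,h)=0$ for $h\ne1$. For $t\ge0$, the complex $Q_t(\p')$ consists of two contractible slabs joined by $Q_t(\p)\times[0,2]$. The Mayer--Vietoris sequence gives $H_{j+1}(Q_t(\p'))\cong H_j(Q_t(\p))$ for $j\ge1$, naturally in $t$. Doing this $k-1$ times settles $d=k+2$. For larger $d$, extend the image constantly along the remaining axes.
\end{proof}

We are now ready for the main result.

\begin{theorem}\label{thm:main}
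There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $1\le k\le d-2$, $r\ge2$ and $C\ge1$. Suppose that a network of fan-in $r$ and gain at most $C$ computes a function $g$ such that
\[
|g(\p)-\PD_k(\p)(0,3)|\le\tfrac13\qquad\text{for every image }\p\colon\{0,\dots,n-1\}^d\to[0,4].
\]
Then its size is at least
\[
\exp\left(\frac{\sqrt n}{7\,r^2C^2\log^5n}\right).
\]
\end{theorem}

\begin{proof}
Let $S$ be the size and $U=\sqrt n/(r^2C^2\log^5n)$. Since $S\ge n^3$, we may assume that $U>1$, and then $C\le n$. Put $K=\lceil16C\rceil$, and let $\ell$ be the largest integer with $2^{\ell+2}(\ell+2)^4\le n$. Then $\ell=O(\log n)$ and $2^\ell=\Omega(n/\log^4n)$. The right-hand side of \eqref{eq:w} is therefore $\Omega(U\sqrt{\log n})$, so $w=\lceil U\rceil$ satisfies \eqref{eq:w} when $n_0$ is large.

By Lemma~\ref{lem:conv}, a circuit with $O(S^3)$ nodes computes $g/C$. Substitute the image $\p_z$ of Lemma~\ref{lem:image}, and multiply every node by $K$. The gates remain non-expansive, and the inputs become constants or functions $K-z_\alpha$. We obtain a circuit with $s=O(S^3)$ nodes that computes $z\mapsto Kg(\p_z)/C$.

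By Lemmas~\ref{lem:tseitin} and \ref{lem:image}, for good $x$ its values at $z(x,0)$ and $z(x,\one_u)$ differ by at least $K/(3C)>5$. Theorem~\ref{thm:circ} gives $\exp(U)\le12K2^\ell s^2=O(n^2S^6)$. The last quantity is at most $S^7$ when $n_0$ is large, because $S\ge n^3$.
\end{proof}

Together with Theorem~\ref{thm:easy}, this gives the dichotomy.

\begin{corollary}
Fix $d\ge2$, $0\le k\le d-1$ and $r\ge2$. The following are equivalent:
\begin{enumerate}
\item for every $\xi$, networks of fan-in $r$, gain at most $1$ and size polynomial in $n$ approximate $\PD_k(\cdot)(\xi)$ within $1/3$ on images with values in $[0,4]$;
\item $k=0$ or $k=d-1$.
\end{enumerate}
\end{corollary}

\begin{rem}
Up to a constant factor in the size, the lower bound also applies to networks with several outputs that return a list of points, in any order, which together with the diagonal is within Hausdorff distance $1/3$ of the finite part of the diagram. Indeed, two more layers of the second type compute the distance from $(0,3)$ to that set.
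\end{rem}

\begin{rem}
In \cite[Remark~2.3]{CFQ}, diagrams are assumed to have no multiple points. Theorem~\ref{thm:main} remains true if accuracy is required only for such images. Give the rings distinct values in $[0,1)$ and the pillars distinct values in $[3,4]$, close to the original ones. Each ring then creates one bar and each pillar ends one bar, and every bar not created by a ring is ended by a pillar. So there are no multiple points. The images $\p_z$ are limits of such images, and both the network and $\PD_k$ are continuous.
\end{rem}

\section{Networks with large gain}\label{sec:gain}

For fixed $r$, Theorem~\ref{thm:main} rules out polynomial size for every gain up to $n^{1/4}/\log^4n$. We show that a polynomial gain is enough to remove the obstruction. The construction treats the possible thresholds separately, in the spirit of Berkowitz's slice functions \cite{Be82}.

\begin{theorem}\label{thm:gain}
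Fix $d$ and $k$. For every $\xi$, the function $\p\mapsto\PD_k(\p)(\xi)$ is computed exactly on $\R^X$ by a network of fan-in $2$, polynomial size and gain $8N+2$.
\end{theorem}

\begin{proof}
Let $f=\PD_k(\p)(\xi)$. Let $\lambda_1,\dots,\lambda_{4N}$ be the numbers $\pm(\p(x)-\xi_j)$, for $x\in X$ and $j=1,2$, truncated to $[0,\rho]$. For $0<t<\rho$, the bits $[\lambda_i>t]$ determine the four complexes $\{\p<\xi_j-t\}$ and $\{\p\le\xi_j+t\}$. The number of points of the diagram within $t$ of $\xi$ is an alternating sum of four ranks of maps between their homology groups. By Gaussian elimination, a Boolean circuit $\Psi$ of polynomial size computes $[f>t]$ from these bits. We may assume that $\Psi$ has only binary AND and OR gates, applied to the bits and their negations.

Sort the $\lambda_i$ to obtain $0=t_0\le t_1\le\dots\le t_{4N}\le t_{4N+1}=\rho$. Fix $j$, put $\Delta_j=(t_{j+1}-t_j)/2$, and let $\lambda_i'$ be the median of $t_j,\lambda_i,t_{j+1}$. For $t_j<t<t_{j+1}$,
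\[
\tfrac12(\lambda_i'-t_j)=\Delta_j\,[\lambda_i>t],\qquad\tfrac12(t_{j+1}-\lambda_i')=\Delta_j\,[\lambda_i\le t].
\]
The left-hand sides are non-expansive functions of two nodes. Feed them to $\Psi$, with minima for AND and maxima for OR. The output is $\frac12\int_{t_j}^{t_{j+1}}[f>t]\,dt$, also when $\Delta_j=0$. The average of these $4N+1$ outputs is $f/(8N+2)$, and Lemma~\ref{lem:conv} concludes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

Linear GENEOs, together with order statistics and non-expansive units of bounded fan-in, give polynomial-size networks for the persistence operator of images exactly in degrees $0$ and $d-1$. In the other degrees, no choice of permutant measures, hidden perception pairs or depth avoids a size of $\exp(n^{1/2-o(1)})$. For three-dimensional data, loop persistence must therefore enter a small non-expansive architecture as a separate component, since it cannot be synthesized from these ones.

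Three questions remain. For $d=3$ and $k=1$, the least gain that allows polynomial size lies between $n^{1/4-o(1)}$ and $O(n^3)$, and we do not know its exponent. Our lower bound is proved only over $\F_2$. Finally, it concerns the distance function and lists of points, and we have not treated other summaries such as persistence landscapes.

\end{document}
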